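# Sparsifying Structured Matrices for Smaller Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandermonde structure is known to make $\ell_p$ regression problems faster to sketch. We ask how much smaller it makes the sketch. For polynomials of degree less than $q$ in a fixed number $d$ of variables, with arbitrary sample points and labels, we show that $\tilde O(q^d\varepsilon^{-2(d+1)/(d+2p+2)})$ reweighted rows preserve the whole objective within $1\pm\varepsilon$. The rows can be found in polynomial time, and the bound is optimal up to logarithms for every $p\ge1$ that is not an even integer. Thus the exponent of $\varepsilon$ is that of linear regression, whatever the degree. For least absolute deviations on a Vandermonde matrix the answer is $\tilde\Theta(q/\varepsilon^{4/5})$, against $\tilde O(q/\varepsilon^2)$ from general methods.

## 1 Introduction

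A standard way to solve a tall regression problem

$$\min_{x\in\mathcal C}\|Zx-b\|_p,\qquad Z\in\mathbb R^{n\times k},\quad b\in\mathbb R^n, \tag{1}$$

is to replace it by a few reweighted rows.

**Definition 1 (Coreset).** *A vector $w\in\mathbb R^n_{\ge0}$ is an $\varepsilon$-coreset for $(Z,b)$ if*

$$\sum_i w_i|(Zx-b)_i|^p=(1\pm\varepsilon)\|Zx-b\|_p^p\quad\text{for all }x.$$

*Its size is its number of non-zero entries.*

One coreset gives a $(1+O(\varepsilon))$-approximation to (1) for every constraint set $\mathcal C$. Avron, Sindhwani and Woodruff [2] showed that sketching and sampling can be accelerated on the following matrices.

**Definition 2 (Block-Vandermonde Operator [2]).** *The matrix $T_q(A)$ is obtained from $A$ by replacing each entry $a$ with the row vector $(1,a,\dots,a^{q-1})$.*

They use the structure to save time, while their sample sizes come from bounds for general matrices. Yet when $A\in\mathbb R^{n\times d}$, a labelled row of $T_q(A)$ has only $d+1$ free parameters. This suggests two questions.

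- General matrices with $k$ columns have coresets of size $\varepsilon^{-2+\Theta(1/k)}$ as $\varepsilon\to0$, so the advantage of low dimension fades as $k$ grows. Does polynomial feature expansion destroy this advantage, or is the exponent governed by the *original* dimension?
- If the smaller exponent survives, can it be had with a size that is still nearly linear in the number of polynomial coefficients?

Both are part of the following problem.

**Structured Sparsification:** *For fixed $d$ and $p$, determine the worst-case coreset size for polynomial regression, jointly in $q$ and $\varepsilon$.*

Throughout, $d\ge1$ and $p\ge1$ are constants, $q\ge2$, and $\tilde O$ hides powers of $\log(q/\varepsilon)$. Put

$$\alpha(D)=\frac{2D}{D+2p+1}.$$

We prove the following.

- Every polynomial regression problem of degree less than $q$ has a coreset of size $\tilde O(q^d\varepsilon^{-\alpha(d+1)})$. For subspace embeddings, that is $b=0$, the size is $\tilde O(q^d\varepsilon^{-\alpha(d)})$. Neither bound depends on $n$ or on any condition number, and both are attained in polynomial time (Theorem 13).
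- Unless $p$ is even, both bounds are optimal up to logarithms. The lower bounds also apply to the number of bits in an arbitrary summary of the objective (Theorem 15).
- The upper bound rests on a structural fact. Any $n$ points in general position contain clusters of about $n/q^d$ points, covering a constant fraction of the set, on each of which the polynomials of degree $q$ have *polylogarithmic* numerical rank (Lemma 8).

## 2 Polynomial Models and Earlier Coreset Bounds

Call $Z$ a *polynomial design* for $A$ if each of its columns lists the values, at the rows of $A$, of a polynomial of total degree less than $q$. This covers the three models of [2]: univariate fitting, the additive model $T_q(A)$, and the random feature model $T_q(AG)$.

The $t$-th powers of linear forms span the forms of degree $t$. Hence, if $G$ is Gaussian with at least $q^{d-1}$ columns, $T_q(AG)$ almost surely spans all polynomials of degree less than $q$. We call this the *full model*. For $d=1$ the three models coincide.

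For general matrices of rank $k$, change-of-density methods give $\tilde O(k^{\max(1,p/2)}/\varepsilon^2)$ rows [5, 7, 11], and Reis and Rothvoss [18] obtain a size linear in $k$ for $p=1$. For non-even $p$ these bounds are nearly optimal once $k=\Omega(\log(1/\varepsilon))$ [13]. For constant $k$, a line of work including Matoušek [15] and Li, Lin and Woodruff [14] culminates in Li's optimal bound [12], which is $C(k,p)\,\varepsilon^{-\alpha(k)}$ for regression.

For Vandermonde matrices, Meyer et al. [16] removed the power $p/2$, using $O(p^2q\varepsilon^{-3}\log^2n)$ rows. See also [17] for regression over a continuous interval. The comparison for $d=1$ is as follows.

| Source | $p=1$ | General $p$ |
|---|---|---|
| General matrices [7, 11, 18] | $\tilde O(q\varepsilon^{-2})$ | $\tilde O(q^{\max(1,p/2)}\varepsilon^{-2})$ |
| Constant dimension [12, 14, 15] | $C(q)\,\varepsilon^{-2q/(q+3)}$ | $C(q)\,\varepsilon^{-2q/(q+2p+1)}$ |
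| Vandermonde sampling [16] | $O(q\varepsilon^{-3}\log^2n)$ | $O(q\varepsilon^{-3}\log^2n)$ |
| This paper ($p$ not even) | $\tilde\Theta(q\varepsilon^{-4/5})$ | $\tilde\Theta(q\varepsilon^{-4/(2p+3)})$ |

Our bounds are tight in both parameters for univariate fitting and for the full model. For additive models with $d\ge2$ they determine the exponent of $\varepsilon$, but not the power of $q$. Proposition 16 shows that for $p=1$ this power exceeds one.

Several of our tools come from earlier work. Repeated halving by discrepancy is used in [15]. Splitting $|t|^p$ into a polynomial, which is matched exactly, and a small remainder is the approach of [12]. Those papers use low-crossing partitions or matchings, with constants that depend on the number of columns. We use a projection kernel instead. The quadratic form in (5) below is familiar from the variance of orthogonal polynomial ensembles [6], which were applied to coresets under distributional assumptions in [4]. We also use ball growing [3] and the powering of inner products [1]. Our lower bound for a single cluster is a Euclidean version of the harmonic arguments in [5, 14].

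## 3 Small Coresets for Structured Regression

We find a random perturbation of the row weights that barely changes the objective, and repeat until half of the weights are negligible. As in [2], running times count exact operations on real numbers. We allow powers and singular value decompositions.

### 3.1 Background

Constants depend only on $d$ and $p$. We write $x\lesssim y$ for $x\le c(\log n)^c\,y$, where $n$ is the current number of points, assumed larger than a constant. Products and quotients of vectors are entrywise, and $\operatorname{dist}$ is Euclidean distance.

#### 3.1.1 Polynomial Spaces

Let $a_i$ be the $i$-th row of $A$. Put $z_i=(a_i,b_i)$ and $D=d+1$. If $b=0$, put $z_i=a_i$ and $D=d$ instead. Set

$$\beta=\frac1{\alpha(D)}=\frac12+\frac{2p+1}{2D}.$$

Let $W_s$ consist of the polynomials on $\mathbb R^D$ of degree at most $sq$ in each of the first $d$ variables, and of degree at most $s$ in the label if there is one. Then $W_sW_t\subseteq W_{s+t}$, and $W_1$ contains every residual of a polynomial design. The dimension of $W_s$ is $h(s)=(sq+1)^d(s+1)^{D-d}$. With $K=h(1)=\Theta(q^d)$, for $s\ge1$ and $0\le j\le s$ we have

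$$2^{-D}Ks^D\le h(s)\le Ks^D,\qquad h(s)-h(s-j)\le \frac{Dj}{s}\,h(s). \tag{2}$$

Points are in *general position* if, for every $s$, evaluations at any $h(s)$ or fewer of them are linearly independent on $W_s$. Independent random points with densities have this property almost surely.

#### 3.1.2 Scaling, Conditioning and Approximation

**Theorem 3 (Forster [10]; algorithm in [8]).** *Let $V\subseteq\mathbb R^n$ have dimension $r$, and suppose that any $r$ coordinate functionals are independent on $V$. In polynomial time one can find $\lambda\in\mathbb R^n_{>0}$ such that the orthogonal projection onto $\lambda V$ has all diagonal entries in $[r/(2n),2r/n]$.*

**Theorem 4 (Well-Conditioned Bases [9]).** *Every $r$-dimensional subspace of $\mathbb R^n$ has a basis matrix $B$, computable in polynomial time, with $\sum_{i,j}|B_{ij}|=O(r^2)$ and $\|x\|_\infty\le\|Bx\|_1$ for all $x$.*

**Theorem 5 (Bernstein; [19, Theorem 8.2]).** *Suppose $f$ is analytic and bounded by $L$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. Then some polynomial of degree at most $s$ approximates $f$ on $[-1,1]$ within $2L\rho^{-s}/(\rho-1)$.*

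### 3.2 Main Lemmas

Here and in Section 3.3, $Y$ is a set of $n$ points in general position, and $g\in W_1$ has no zero on $Y$. Regard

$$U_s=\{f/g^s:f\in W_s\}$$

as a space of vectors indexed by $Y$, or by a subset of $Y$. Since $g\in W_1$, we have $1\in U_0\subseteq U_1\subseteq\cdots$ and $U_sU_t\subseteq U_{s+t}$. For $u\in U_1$, the norms $\|u\|_2$ and $\|u\|_p$ are always taken over all of $Y$. Put

$$M=n/K,\qquad \ell=\lfloor p/2\rfloor+1,\qquad \eta=n^{-11\ell}\le n^{-p-9}.$$

We assume $M\ge(\log n)^{c_0}$ for a large constant $c_0$. The factors hidden by $\lesssim$ will not depend on $c_0$.

**Lemma 6 (Separated Clusters).** *There are disjoint clusters $C\subseteq Y$ of size at most $3M$ that cover at least $n/2$ points, an integer $m=O(\log^3n)$, and non-negative $P_C\in U_m$ with the following property. On the union of the clusters, $Q=\sum_CP_C$ is positive, and $\chi_C=P_C/Q$ satisfies $|\chi_C-1_C|\le\eta^3$.*

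**Proof:** Apply Theorem 3 to $U_1$. Choose a basis $\phi=(\phi_1,\dots,\phi_K)$ of $U_1$ for which the $\lambda\phi_j$ are orthonormal, and let $v_i=\phi(i)/\|\phi(i)\|_2$. Since $\lambda_i^2\|\phi(i)\|_2^2\ge1/(2M)$, we have $\sum_iv_iv_i^T\preceq2M\cdot I$. Use the pseudometric

$$(1-\langle v_i,v_j\rangle^2)^{1/2}=\|v_iv_i^T-v_jv_j^T\|_F/\sqrt2.$$

A ball of radius $1/2$ around a point of $Y$ then contains at most $2M/(3/4)\le3M$ points.

Let $\gamma=1/(2\log_2n)$. Pick a remaining point, and take the least integer $t\ge0$ for which its ball of radius $(t+1)\gamma$ has at most twice as many remaining points as its ball of radius $t\gamma$. Then $2^t\le n$, so $t\gamma\le1/2$. Make the remaining points of the smaller ball a cluster, remove the larger ball, and repeat. The clusters cover at least half of $Y$, and distinct clusters are more than $\gamma$ apart.

Choose an even $m=O(\log^3n)$ with $n(1-\gamma^2)^{m/2}\le\eta^3$, and set $P_C(i)=\sum_{j\in C}\langle\phi(i),v_j\rangle^m$. For $i\in C$ we have $P_C(i)\ge\|\phi(i)\|_2^m$, while all other clusters together contribute at most $\eta^3\|\phi(i)\|_2^m$ to $Q(i)$. ∎

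Let $X$ be a subset of the union of the clusters, and $V$ a subspace of $\mathbb R^X$. Consider the restriction map $V\to\mathbb R^{C\cap X}$. Let $r(V,C)$ be the number of its singular values that are at least $\eta$, and let $\tau(V,C)$ be the sum of the squares of all its singular values.

Equivalently, $\tau(V,C)$ is the sum over $C\cap X$ of the diagonal entries of the projection onto $V$. Hence $\tau$ is monotone in $V$, and

$$\sum_C\tau(V,C)=\dim V,\qquad \tau(V,C)\le r(V,C)+n\eta^2. \tag{3}$$

**Lemma 7 (Concentrated Subspaces).** *For any $f\in[\eta,1]^X$, the space $f\chi_CV$ has a subspace of dimension $r(V,C)$ whose unit vectors have norm at most $2\eta$ outside $C$.*

**Proof:** Let $V_0\subseteq V$ be spanned by the first $r(V,C)$ right singular vectors. For a unit vector $v\in V_0$, the vector $f\chi_Cv$ has norm at least $\eta^2/2$ on $C$ and at most $\eta^3$ outside $C$. So $f\chi_CV_0$ has the required properties. ∎

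**Lemma 8 (Low Rank on Clusters).** *One can retain some of the clusters, and choose a core $C'\subseteq C$ in each, so that the cores cover at least $n/8$ points and the following holds. Each retained cluster has a subspace $L_C\subseteq\mathbb R^C$ of dimension at most $R\lesssim1$ such that, for all $u\in U_1$,*

$$\operatorname{dist}(u|_C,L_C)\le\eta\|u\|_2,\qquad \max_{i\in C'}|u_i|^p\lesssim\frac1M\sum_{i\in C}|u_i|^p+(\eta\|u\|_2)^p. \tag{4}$$

**Proof:** Work on the union of all clusters, and let $H=h(m+1)\lesssim K$. The space $U_{m+1}/Q$ contains every $\chi_CU_1$. Lemma 7 with $f=1$ therefore gives $\tau(U_{m+1}/Q,C)\ge r(U_1,C)/2$. By (3),

$$\sum_Cr(U_1,C)\le2H.$$

Each term is at least one, because $1\in U_1$. So there are at most $2H$ clusters.

Discard the clusters with $r(U_1,C)>R:=48H/K$. There are at most $K/24$ of them, holding at most $n/8$ points. Also discard the clusters of size less than $n/(16H)$, which hold at most $n/8$ points. At least $n/4$ points remain, and $M\lesssim|C|$ for each retained $C$.

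Let $L_C$ be spanned by the first $r(U_1,C)$ left singular vectors. This gives the first inequality. Take a basis matrix for $L_C$ from Theorem 4, and let $C'$ index its $\lceil|C|/2\rceil$ rows of smallest $\ell_1$ norm. These norms are $O(R^2/|C|)$, so every $y\in L_C$ satisfies

$$\max_{i\in C'}|y_i|\le O(R^2)\frac{\|y\|_1}{|C|}\le O(R^2)\Big(\frac{\|y\|_p^p}{|C|}\Big)^{1/p}.$$

Apply this to the projection of $u|_C$ onto $L_C$, which differs from $u$ by at most $\eta\|u\|_2$ in each coordinate. ∎

From now on $X$ is the union of the cores, $n'=|X|$, and $1_C$ is the indicator of $C'=C\cap X$ in $\mathbb R^X$. Let $s$ be the largest integer with $h(2s)\le n'/8$. By (2), we have $s=\Theta(M^{1/D})$, $s\le M$ and $h(s)=\Theta(n')$. For large $c_0$ we also have $s\ge m+2\ell$.

A bounded function on one core can have norm of order $\sqrt M$. For rational functions, however sharply they vary, one fixed subspace reduces this by a factor of about $\sqrt s$.

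**Lemma 9 (Approximation of Rational Functions).** *There are a subspace $F\subseteq\mathbb R^X$ of dimension at most $n'/8$, and a family of good clusters whose cores cover at least $3n'/4$ points, with the following property. If $C$ is good, and $f_1,f_2\in U_{2\ell}$ satisfy $\eta\le f_2\le1$ and $|f_1|\le f_2$ on $X$, then*

$$\operatorname{dist}(1_Cf_1/f_2,\,F)\lesssim\sqrt{M/s}.$$

**Proof:** Apply Theorem 3 to $U_s$ on $X$. Let $\Pi$ be the projection onto $V=\lambda U_s$, so that $\Pi_{ii}=\Omega(1)$ for all $i$. Define

$$(Sy)_i=\frac1{\Pi_{ii}}\sum_j\Pi_{ij}^2y_j,$$

and let $F$ be the range of $S$. The entrywise square of a column of $\Pi$ lies in $\lambda^2U_{2s}$, so $\dim F\le h(2s)\le n'/8$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, Jensen's inequality gives

$$\sum_i\Pi_{ii}\big(y_i-(Sy)_i\big)^2\le\sum_{i,j}\Pi_{ij}^2(y_i-y_j)^2=2\|(I-\Pi)\operatorname{diag}(y)\Pi\|_F^2. \tag{5}$$

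It suffices to bound the right side.

Let $V^-=\lambda QU_{s-m-2\ell}\subseteq V$ and $\Delta_C=\tau(V,C)-\tau(V^-,C)\ge0$. By general position, (2) and (3),

$$\sum_C\Delta_C=h(s)-h(s-m-2\ell)\le D(m+2\ell)\,n'/s.$$

Call $C$ good if $\Delta_C\le4D(m+2\ell)|C'|/s$. The other cores cover at most $n'/4$ points, and $\Delta_C\lesssim M/s$ for good $C$.

Now let $\psi=f_1/f_2$ and $y=1_C\psi$. Lemma 7 gives a subspace

$$V_1\subseteq f_2\chi_CV^-=\lambda f_2P_CU_{s-m-2\ell}\subseteq V$$

of dimension $r=r(V^-,C)$ that is concentrated on $C$. Multiplication by $\psi$ cancels the factor $f_2$, so

$$\psi V_1\subseteq\lambda f_1P_CU_{s-m-2\ell}\subseteq V.$$

Extend an orthonormal basis $e_1,\dots,e_r$ of $V_1$ to one of $V$. For $j\le r$ we have $(I-\Pi)(\psi e_j)=0$, and hence

$$\|(I-\Pi)(ye_j)\|_2\le\|(1-1_C)e_j\|_2\le2\eta.$$

For $j>r$ we use $\|(I-\Pi)(ye_j)\|_2\le\|1_Ce_j\|_2$, together with

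$$\sum_{j>r}\|1_Ce_j\|_2^2\le\tau(V,C)-r(1-4\eta^2).$$

Summing the squares and applying (3) to $V^-$, we obtain

$$\|(I-\Pi)\operatorname{diag}(y)\Pi\|_F^2\le\tau(V,C)-r+8n\eta^2\le\Delta_C+9n\eta^2\lesssim M/s.\qquad∎$$

Let $s_0=\lfloor s/(m+1)\rfloor$ and $F'=U_s/Q^{s_0}\subseteq\mathbb R^X$. Then $\dim F'\le n'/8$. For $u\in U_1$ and $0\le j\le s_0$,

$$(\chi_Cu)^j=(P_Cu)^jQ^{s_0-j}/Q^{s_0}\in F'. \tag{6}$$

Define

$$\mathcal B_C=\{u\in U_1:\max_{C'}|u|\le1,\ \|u\|_2\le n^3\},\qquad \sigma=s^{-p}\sqrt{M/s}\ge n^{-p}.$$

**Lemma 10 (Approximation of the Loss).** *If $C$ is good and $u\in\mathcal B_C$, then $\operatorname{dist}(1_C|u|^p,F+F')\lesssim\sigma$.*

**Proof:** Since $2\ell>p$, a change of variables gives a constant $c_p>0$ with

$$|t|^p=c_p\int_0^\infty y^{p-1}\Big(\frac{t^2}{t^2+y^2}\Big)^\ell dy.$$

Let $\delta=c_1(\log n)/s_0$ for a large constant $c_1$. Then $1/n\le\delta\lesssim1/s$, and $\delta\le1$ when $c_0$ is large. Write $|t|^p=\psi_0(t)+\psi_1(t)$, where $\psi_0$ is the contribution of $y<\delta$ and $\psi_1$ is that of $y\ge\delta$.

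*The term $\psi_0$.* For $n^{-2}\le y\le\delta$, Lemma 9 applies to

$$f_1=u^{2\ell}/(2n^6)^\ell,\qquad f_2=(u^2+y^2)^\ell/(2n^6)^\ell.$$

For smaller $y$ we use that the fraction is at most one. Distance to $F$ is a seminorm, so integration gives

$$\operatorname{dist}(1_C\psi_0(u),F)\lesssim\delta^p\sqrt{M/s}+n^{-2p}\sqrt n\lesssim\sigma.$$

*The term $\psi_1$.* Inside the ellipse of Theorem 5 with $\rho=1+\delta/2$, we have $|t|\le2$ and $|\operatorname{Im}t|\le\delta/2$. Thus $|t^2+y^2|\ge3y^2/4$ for $y\ge\delta$. So $\psi_1$ is analytic there and bounded by $O(\delta^{p-2\ell})=O(n^2)$. Some polynomial $\pi$ of degree at most $s_0$ therefore approximates it on $[-1,1]$ within $O(n^3e^{-\delta s_0/4})\le\eta$.

Both $\psi_0$ and $\psi_1$ are non-decreasing in $|t|$ and vanish at zero. Hence $\psi_1$ is $p$-Lipschitz on $[-1,1]$, and $1_C\psi_1(u)=\psi_1(1_Cu)$. On $X$ we have $|\chi_Cu|\le1$ and $|\chi_Cu-1_Cu|\le\eta^3n^3\le\eta$. So $\pi(\chi_Cu)$, which lies in $F'$ by (6), is within distance $(p+1)\eta\sqrt n\le\sigma$ of $1_C\psi_1(u)$. ∎

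### 3.3 One Reweighting Step

---
**Algorithm 1** Perturb

1. **Input:** $Y$ and $g$ as in Section 3.2.
2. Compute the clusters, their cores, the good clusters, and the spaces $F$ and $F'$.
3. Let $\xi$ be a standard Gaussian vector in the space of vectors that are supported on good cores and orthogonal to $F+F'$.
4. Output $x=\xi/\log n$, extended by zero to $Y$.

---

**Lemma 11.** *With probability at least $1-n^{-3}$, Perturb outputs $x\in[-1,1]^Y$ with $\sum_ix_i=0$, $n\lesssim\|x\|_2^2$, and*

$$\Big|\sum_ix_i|u_i|^p\Big|\lesssim(K/n)^\beta\|u\|_p^p\qquad\text{for all }u\in U_1.$$

**Proof:** The sum vanishes because $1\in F'$. The space in Step 3 has dimension at least $n'/2\ge n/16$. Gaussian tail bounds give $\|\xi\|_\infty\le\log n$ and $\|\xi\|_2^2\ge n/32$, except with probability $n^{-4}$.

Let $C$ be good. By (4), the restriction of $\mathcal B_C$ to $C'$ lies within $\eta n^3\le n^{-p-6}$ of a subspace of dimension at most $R$. A volume argument gives a subset of $\mathcal B_C$ of size $n^{O(R)}$ that is $n^{-p-2}$-dense in the maximum norm on $C'$.

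For each $u$ in this net, $\langle\xi,1_C|u|^p\rangle$ is a centered Gaussian with standard deviation $\lesssim\sigma$, by Lemma 10. A union bound over all nets, with failure probability $n^{-4}$, costs a factor $O(\sqrt{R\log n})\lesssim1$. Moving to a nearest net point changes $\langle x,1_C|u|^p\rangle$ by at most $pn^{-p-1}\le\sigma$. Hence

$$|\langle x,1_C|u|^p\rangle|\lesssim\sigma\qquad\text{for all good }C\text{ and all }u\in\mathcal B_C.$$

For a non-zero $u\in U_1$, let $t_C=\max(\max_{C'}|u|,\ n^{-3}\|u\|_2)$, so that $u/t_C\in\mathcal B_C$. By (4) and $\|u\|_2\le\sqrt n\|u\|_p$,

$$|\langle x,|u|^p\rangle|\lesssim\sigma\sum_{C\text{ good}}t_C^p\lesssim\sigma\big(M^{-1}+n^{1-5p/2}\big)\|u\|_p^p\lesssim\frac\sigma M\|u\|_p^p.$$

Finally, $\sigma/M=s^{-p-1/2}M^{-1/2}=\Theta(M^{-\beta})$. ∎

### 3.4 The Coreset

For weights $\mu$, write $\|f\|_\mu^p=\sum_i\mu_i|f(z_i)|^p$.

---
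**Algorithm 2** Halve

1. **Input:** $n$ points in general position, with weights $\mu_i>0$.
2. Let $e=(e_1,\dots,e_K)$ be a basis of $W_1$ that is orthonormal for $\sum_i\mu_i^{2/p}f(z_i)f'(z_i)$. Draw a standard Gaussian $\gamma\in\mathbb R^K$. Put $g=n^4\langle\gamma,e\rangle$ and $\nu_i=\mu_i|g(z_i)|^p$.
3. Delete all points with $\nu_i<n^{-\beta-1}$. If at most $n/2$ points remain, output their weights $\nu_i/|g(z_i)|^p$ and stop.
4. Let $Y$ be a largest class of the form $\{i:v\le\nu_i<2v\}$, with $v$ a power of two. Run Perturb on $(Y,g)$, and choose the sign of its output so that $\sum_ix_i/\nu_i\le0$.
5. Replace $\nu_i$ by $\nu_i+vx_i/2$ for $i\in Y$, and return to Step 3.

---

**Lemma 12.** *Suppose $n\ge K(\log n)^{c_2}$ for a large constant $c_2$. With probability at least $1-1/n$, Halve stops after $\lesssim1$ iterations, and its output $\mu'$ satisfies*

$$\big|\|f\|_{\mu'}^p-\|f\|_\mu^p\big|\lesssim(K/n)^\beta\|f\|_\mu^p\qquad\text{for all }f\in W_1.$$

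**Proof:** Orthonormality gives $\mu_i^{1/p}\|e(z_i)\|_2\le1$ and $|f(z_i)|\le\sqrt n\|f\|_\mu\|e(z_i)\|_2$. With probability at least $1-2n^{-2}$, every ratio $|\langle\gamma,e(z_i)\rangle|/\|e(z_i)\|_2$ lies in $[n^{-3},n]$. In that case, writing $u=f/g$, we initially have

$$\nu_i\le n^{5p},\qquad\|u\|_\infty\le\|f\|_\mu,\qquad\sum_i\nu_i|u_i|^p=\|f\|_\mu^p.$$

Step 5 preserves $\sum_i\nu_i$, so the weights seen in Step 4 lie in $[n^{-\beta-1},n^{5p+1}]$. There are $O(\log n)$ classes, so $|Y|=\Omega(n/\log n)$ and Lemma 11 applies. Each successful call changes $\sum_i\nu_i|u_i|^p$ by a factor $1\pm\varepsilon_1$, where $\varepsilon_1\lesssim(K/n)^\beta$. All deletions together remove at most $n^{-\beta}\|f\|_\mu^p$ from this sum.

To count iterations, consider the potential $\sum_i\log(2n^{\beta+1}\nu_i)$ over the remaining points. After the first deletion step it is $O(n\log n)$. Its terms stay non-negative, since an update at worst halves a weight, so later deletions cannot increase it.

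In Step 5 the relative changes $y_i=vx_i/(2\nu_i)$ satisfy $|x_i|/4\le|y_i|\le1/2$ and $\sum_iy_i\le0$. Since $\log(1+y)\le y-y^2/4$ for $|y|\le1/2$, the potential falls by at least $\|x\|_2^2/64$. As $n\lesssim\|x\|_2^2$, there are $J\lesssim1$ iterations.

For large $c_2$ we have $J\varepsilon_1\le1$, so the total relative error is $O(J\varepsilon_1+n^{-\beta})$. A union bound over the calls gives the stated probability. ∎

**Theorem 13.** *Given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$, $q\ge2$ and $\varepsilon\in(0,1/2)$, a randomized polynomial-time algorithm outputs weights with*

$$O\big(q^d\,\varepsilon^{-\alpha(d+1)}\log^{c}(q/\varepsilon)\big)$$

*non-zero entries. With probability at least $0.98$, they form an $\varepsilon$-coreset for $(Z,b)$ simultaneously for all polynomial designs $Z$ for $A$. If $b=0$, the exponent $\alpha(d+1)$ can be replaced by $\alpha(d)$. The same holds if the input rows carry positive weights $\mu_i$.*

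**Proof:** First suppose the points are in general position. Apply Halve until at most $N=c'K\varepsilon^{-\alpha(D)}\log^c(q/\varepsilon)$ points remain. The input sizes of the calls exceed $N$ and fall by a factor of at least two each time. Their relative errors therefore sum to $O((K/N)^\beta\log^{O(1)}N)$, and their failure probabilities sum to at most $2/N$. For large $c$ and $c'$, Lemma 12 applies to every call, the compounded error is at most $\varepsilon/2$, and $2/N\le0.02$.

For arbitrary points, choose monomials of $W_1$, including $1$, whose values form a basis of the restriction of $W_1$ to the data. Let $B$ be their evaluation matrix. Move each point independently and uniformly within a small cube, and let $B'$ be the new evaluation matrix. Given $\zeta>0$, we can compute from the least singular value of $B$ and the Lipschitz constants of the monomials a cube size that guarantees

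$$\|B'x-Bx\|_\infty\le\zeta\|Bx\|_2\quad\text{for all }x.$$

Compute weights $w$ for the moved points, which are almost surely in general position. The guarantee for $f=1$ gives $\sum_iw_i\le2\sum_i\mu_i$. So both the $w$-weighted and the $\mu$-weighted $\ell_p$ norms of $B'x-Bx$ are at most

$$\zeta\sqrt n\,\Big(2\sum_i\mu_i\big/\min_i\mu_i\Big)^{1/p}\,\|Bx\|_\mu.$$

Choose $\zeta$ so that the factor multiplying $\|Bx\|_\mu$ is a small constant times $\varepsilon$. By the triangle inequality, $w$ is an $\varepsilon$-coreset for the original points. ∎

Because weighted inputs are allowed, the algorithm can follow any fast row sampler. For $p=1$ and $Z=T_q(A)$, running it after the sampler of [2] retains their time bound $O(\mathrm{nnz}(A)\log n\log^2q)+\mathrm{poly}(q\varepsilon^{-1}\log n)$.

## 4 Lower Bounds

In this section $p$ is not an even integer. The exclusion is necessary: for even $p$ we have $|f|^p\in W_p$, so Carathéodory's theorem gives exact coresets of size $O(q^d)$.

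We first treat one linear regression problem, and then place many copies inside one polynomial problem. Let $\Gamma=\{0,1/s,\dots,(s-1)/s\}^D$, and write its points as $(y,t)\in\mathbb R^{D-1}\times\mathbb R$. For $x\in\mathbb R^\Gamma$, put

$$R_\theta(\tau)=\sum_{(y,t)\in\Gamma}x_{(y,t)}\,|\langle\theta,y\rangle+\tau-t|^p.$$

**Lemma 14.** *If $s$ exceeds a constant, then for every $x$ there are $\theta\in[-1,1]^{D-1}$ and $\tau,\tau'\in[-D-2,D+2]$ with*

$$R_\theta(\tau)-R_\theta(\tau')=\Omega(s^{-p-1/2}\|x\|_2).$$

**Proof:** Fix an integer $j>p+D+1$. Let $\nabla$ be the forward difference with step $1/(4s)$, and put $\varphi=\nabla^j|\cdot|^p$. For $|\tau|\ge1$ we have $|\varphi(\tau)|=O(s^{-j}|\tau|^{p-j})$, so $\varphi\in L_1\cap L_2$. The distributional Fourier transform of $|\cdot|^p$ gives, for $\omega\ne0$,

$$\hat\varphi(\omega)=c_p'\,(e^{i\omega/(4s)}-1)^j\,|\omega|^{-p-1}.$$

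Here $c_p'$ is a non-zero multiple of $\sin(\pi p/2)$, and so is non-zero. Thus $|\hat\varphi|=\Omega(s^{-p-1})$ on $[2\pi s,4\pi s]$.

Let $\hat x(\xi)=\sum_{z\in\Gamma}x_ze^{-i\langle\xi,z\rangle}$. The transform of $\nabla^jR_\theta$ is $\hat\varphi(\omega)\hat x(-\omega\theta,\omega)$. On $[-1,1]^{D-1}\times[2\pi s,4\pi s]$, the map $(\theta,\omega)\mapsto(-\omega\theta,\omega)$ has Jacobian at most $(4\pi s)^{D-1}$ in absolute value. Its image contains an axis-parallel cube of side $2\pi s$, over which $|\hat x|^2$ integrates to $(2\pi s)^D\|x\|_2^2$. By Plancherel's theorem,

$$\int_{[-1,1]^{D-1}}\int_{\mathbb R}|\nabla^jR_\theta(\tau)|^2\,d\tau\,d\theta=\Omega(s^{-2p-1}\|x\|_2^2).$$

Since $|\langle\theta,y\rangle-t|\le D$, the range $|\tau|>D+1$ contributes only $O(s^{-2j}\|x\|_1^2)=O(s^{D-2j}\|x\|_2^2)$. This is negligible for large $s$. Hence $|\nabla^jR_\theta(\tau)|=\Omega(s^{-p-1/2}\|x\|_2)$ for some $\theta$ and some $|\tau|\le D+1$. A $j$-th difference is at most $2^j$ times the oscillation over the points it involves, which proves the lemma. ∎

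**Theorem 15.** *For every $q\ge2$ and every $\varepsilon$ below a constant, there are inputs on which an $\varepsilon$-coreset needs $\Omega(q^d\varepsilon^{-\alpha(d+1)})$ rows for the full model, and inputs on which it needs $\Omega(q\,\varepsilon^{-\alpha(d+1)})$ rows for the additive model. Any summary from which all values of the objective can be recovered within $1\pm\varepsilon$ needs as many bits in the worst case. For $b=0$, these statements hold with $\alpha(d)$.*

**Proof:** Choose centers $o_1,\dots,o_J\in\mathbb R^d$ at which the model can interpolate arbitrary values and gradients.

- For the full model, tensor-product Hermite interpolation does this on a grid of side $\lfloor q/(2d)\rfloor$. If $q<2d$, use one center and affine functions. Thus $J=\Omega(q^d)$.
- For the additive model, univariate Hermite interpolation does this at $o_j=(j,\dots,j)$ for $j\le J=\lfloor q/2\rfloor$.

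Let $D=d+1$. For each $j$ and each $(y,t)\in\Gamma$, create the sample $o_j+\zeta y$ with label $t$, where $\zeta>0$ is small. There are $n=Js^D$ samples.

Given $(\theta_j,\tau_j)$ in the ranges of Lemma 14, interpolate the values $\tau_j$ and the gradients $\theta_j/\zeta$. The coefficients of the interpolant are $O_q(1/\zeta)$. By Taylor's theorem, its residuals near $o_j$ are

$$\langle\theta_j,y\rangle+\tau_j-t+O_q(\zeta).$$

For $b=0$, take $D=d$, the samples $o_j+\zeta(y,t)$ and the gradients $(\theta_j,-1)/\zeta$. The residuals then have the same form.

Let $x\in\mathbb R^n$ have blocks $x^{(j)}$, so that $\sum_j\|x^{(j)}\|_2\ge s^{-D/2}\|x\|_1$. Apply Lemma 14 to each block. If $\zeta$ is small enough in terms of $q$ and $s$, we obtain two residual vectors $f,f'$, with entries $O(1)$, such that

$$\sum_ix_i(|f_i|^p-|f_i'|^p)=\Omega(s^{-p-(D+1)/2}\|x\|_1)=\Omega(s^{-D\beta}\|x\|_1). \tag{7}$$

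Take $s=\lfloor c\,\varepsilon^{-1/(D\beta)}\rfloor$ for a small constant $c$, so that $n=\Omega(J\varepsilon^{-\alpha(D)})$. If an $\varepsilon$-coreset $w$ had at most $n/2$ non-zero entries, then $x=w-1$ would satisfy $\|x\|_1\ge n/2$. The left side of (7) would be $O(\varepsilon n)$, a contradiction for small $c$.

For the bit bound, take $2^{\Omega(n)}$ subsets of the samples with pairwise symmetric differences of size at least $n/4$. Apply (7) to the difference of two indicator vectors. It shows that no summary is accurate for two of these subsets. ∎

An additive model has only $dq$ coefficients, so one might expect its coresets to have size $\tilde O(q\,\varepsilon^{-\alpha(d+1)})$. This is false.

**Proposition 16.** *Let $p=1$ and $d\ge2$. If $T_q(A)$ always has $\varepsilon$-coresets of size $\tilde O(q^\kappa\varepsilon^{-\alpha(d+1)})$, then $\kappa\ge(4d+1)/(d+4)>1$.*

**Proof:** Let the rows of $A$ be the points of $\{1,\dots,q\}^d$, and let $b=0$. For sign vectors $\sigma^1,\dots,\sigma^d\in\{\pm1\}^q$, the function

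$$f(a)=\sum_j\frac{1+\sigma^j_{a_j}}2-(d-1)$$

belongs to the model and satisfies $|f(a)|=2\prod_j\frac{1+\sigma^j_{a_j}}2-f(a)$.

Let $w$ be an $\varepsilon$-coreset and $x=w-1$, so that $|\sum_ax_a|f(a)||\le\varepsilon dq^d$. Replace each $\sigma^j$ by $e_j\sigma^j$, and average against $\prod_je_j$ over $e\in\{\pm1\}^d$. Since $d\ge2$, this gives

$$\Big|\sum_ax_a\prod_j\sigma^j_{a_j}\Big|=O(\varepsilon q^d).$$

Choose $\sigma^2,\dots,\sigma^d$ at random and $\sigma^1$ optimally. By the multilinear Khintchine inequality, the left side has expectation

$$\Omega\Big(\sum_{a_1}\Big(\sum_{a_2,\dots,a_d}x_a^2\Big)^{1/2}\Big)=\Omega\big(q^{-(d-1)/2}\|x\|_1\big).$$

So at least $q^d/2$ rows are needed when $\varepsilon=cq^{-(d-1)/2}$ for a small constant $c$. It follows that $\kappa\ge d-\alpha(d+1)\cdot(d-1)/2=(4d+1)/(d+4)$. ∎

For additive $\ell_1$ regression with $d\ge2$, the best power of $q$ therefore lies between $(4d+1)/(d+4)$ and $d$. We leave its exact value open.
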